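# A solvability criterion for systems of mixed variational inequalities and operator equations with shared operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which finite systems of operator equations in Hilbert spaces are solvable for all operators that satisfy prescribed Lipschitz and monotonicity bounds with a positive margin. The operators may be nested, may have several arguments and may occur several times, and the number of equations is arbitrary. Solvability holds exactly when some identification of occurrences gives a system that passes a linear matrix inequality test. A parallel contraction algorithm then converges linearly to a solution. Otherwise there are data on $\ell^2$ with no solution. For rational coefficients the criterion is decidable and NP-hard.

For regular (square and nondegenerate) systems, which include the generalized mixed variational inequalities of Thakur, Khan and Kang, only the coarsest equitable partition needs to be tested. For these systems the criterion remains necessary when the resolvents come from convex functions. For linearly coupled mixed variational inequalities with bounded domains we obtain a criterion with no margin.

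**MSC:** 47J20; 47H10; 47J05; 65K15

**Keywords:** system of mixed variational inequalities; shared operator; contraction principle; equitable partition; parallel algorithm

## 1 Introduction and preliminaries

Since the work of Stampacchia [1], existence theorems for variational inequalities have usually been stated for a class of data described by a few constants. Let $H$ be a real Hilbert space and let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. For $\rho_1,\rho_2>0$, Thakur, Khan and Kang [2] studied the problem of finding $x,y\in H$ such that, for all $z\in H$,

$$
\begin{cases}
\langle \rho_1T_1(y,x)+g_1(x)-g_1(y),\,z-g_1(x)\rangle+\varphi(z)-\varphi(g_1(x))\ge0,\\
\langle \rho_2T_2(x,y)+g_2(y)-g_2(x),\,z-g_2(y)\rangle+\varphi(z)-\varphi(g_2(y))\ge0.
\end{cases}\tag{1.1}
$$

In terms of the resolvent $J_\varphi=(I+\partial\varphi)^{-1}$, this reads

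$$
g_1(x)=J_\varphi\big(g_1(y)-\rho_1T_1(y,x)\big),\qquad g_2(y)=J_\varphi\big(g_2(x)-\rho_2T_2(x,y)\big).\tag{1.2}
$$

They obtain a solution by restricting the constants so that a parallel iteration is a contraction. Such a theorem leaves two questions open. Which constants really guarantee a solution? Can a solution be guaranteed for a reason other than contraction?

The difficulty is that each of $g_1$, $g_2$ and $J_\varphi$ occurs twice in (1.2), and repetition can produce solutions. For example, $x=e+\rho(F(x)-F(e))$ has the solution $x=e$ for every $\rho$. The similar equation

$$
x=\rho\big(F(x)-F(x+e)\big),\tag{1.3}
$$

with $F$ a contraction, is solvable for every $\rho$ if $F$ is affine, or if $\dim H<\infty$ (by Brouwer's theorem). We shall see that it is solvable for all $H$, $e$ and $F$ only when $|\rho|\le1/2$. Thus neither affine nor finite-dimensional examples can settle these questions.

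We consider any finite system of equations whose terms are built from unknown vectors by taking real linear combinations and applying *operator symbols* of one or more variables. *Data* for the system are a real Hilbert space $H$ and one mapping $H^r\to H$ for each symbol of $r$ variables. An arbitrary given vector, such as $e$, can be written as $G(0)$ with a new symbol $G$.

Number the occurrences of symbols $i=1,\dots,m$, and let $F_i$ be the mapping at occurrence $i$. Thus $F_i=F_j$ if $i$ and $j$ carry the same symbol. Introduce unknowns $u_i=(u_{i,1},\dots,u_{i,r_i})$ for the arguments and $p_i$ for the value. We call the pairs $(i,k)$ *slots*. The original unknowns now appear only in linear equations and can be eliminated. The system becomes

$$
Bu=Cp,\qquad p_i=F_i(u_i)\quad(i=1,\dots,m),\tag{1.4}
$$

where $B$ and $C$ are real matrices acting on tuples of vectors.

One instance is (1.2). With $T_1=T_2=T$ and $g_1=g_2=I$ it becomes

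$$
x=J_\varphi\big(y-\rho_1T(y,x)\big),\qquad y=J_\varphi\big(x-\rho_2T(x,y)\big),\tag{1.5}
$$

which was treated in [3, 4] and, for projections, in [5, 6].

Another instance is the linearly coupled system

$$
\Big\langle\sum_{j=1}^m a_{ij}x_j,\,z-x_i\Big\rangle+\varphi_i(z)-\varphi_i(x_i)\ge0\qquad(z\in H,\ i=1,\dots,m),\tag{1.6}
$$

in which some or all of the functions $\varphi_i$ are required to coincide.

**Definition 1.1** The *hypotheses* assign to each argument of each symbol a finite set $\Omega$ of forms

$$
\omega(y,x)=\omega_2\|y\|^2+2\omega_1\langle y,x\rangle+\omega_0\|x\|^2,\qquad\omega_2\ge0.
$$

We assume that some form in $\Omega$ has $\omega_2>0$, and that some real $\kappa$ satisfies $\omega(\kappa,1)<0$ for all $\omega\in\Omega$.

For $\varepsilon\ge0$, a pair $(y,x)$ is *$\varepsilon$-admissible* if $\omega(y,x)+\varepsilon\|x\|^2\le0$ for all $\omega\in\Omega$. A mapping is $\varepsilon$-admissible if, whenever a single argument is varied, the change $y$ in the value and the change $x$ in that argument form an $\varepsilon$-admissible pair. *Strictly admissible* means $\varepsilon$-admissible for some $\varepsilon>0$. Scalars and matrices are regarded as linear mappings.

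Lipschitz continuity, strong monotonicity and cocoercivity in a given argument are expressed by such forms. Relaxed $(c,t)$-cocoercivity is not. Together with $\mu$-Lipschitz continuity, however, it gives monotonicity with modulus $t-c\mu^2$, and the estimates in [2] use only this consequence.

A symbol of one variable is *proximal* if its only form is $\|y\|^2-\langle y,x\rangle$. This form expresses firm nonexpansiveness, which characterizes resolvents of maximal monotone operators [7]. By Moreau's theorem [8], a mapping has the form $J_\varphi$ if and only if it is nonexpansive and is the gradient of a convex function.

**Lemma 1.2** *Fix a set $\Omega$ as above.*

(a) *For fixed $x$, the vectors $y$ for which $(y,x)$ is $\varepsilon$-admissible form a convex set. Orthogonal direct sums and direct integrals of $\varepsilon$-admissible pairs are $\varepsilon$-admissible.*

(b) *For every $\varepsilon>0$ there is $\sigma>0$ such that $(y+e,x)$ is $\varepsilon/2$-admissible whenever $(y,x)$ is $\varepsilon$-admissible and $\|e\|\le\sigma\|x\|$.*

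(c) *If $(y,x)$ is strictly admissible in $\mathbb R^d$ with $d$ even, then $y=Sx$ for a matrix $S$ such that $S$ and $S^{\top}$ are strictly admissible. For a proximal symbol, $S$ can be chosen symmetric.*

*Proof* Part (a) follows from $\omega_2\ge0$ and the additivity of the forms. A form with $\omega_2>0$ gives a bound $\|y\|\le L\|x\|$. Hence $\omega(y+e,x)-\omega(y,x)=O(\sigma)\|x\|^2$, which proves (b).

In (c), if $x=0$, then $y=0$ and we take $S=\kappa I$. Otherwise $y=(s_1I+s_2O)x$ for some reals $s_1,s_2$ and some skew-symmetric orthogonal matrix $O$. Put $S=s_1I+s_2O$. Then

$$
\omega(Sv,v)=\omega(S^{\top}v,v)=\omega(y,x)\|v\|^2/\|x\|^2\quad\text{for all }v.
$$

For a proximal symbol, the same identity holds for $S=\frac12I+sO'$, where $s=\|y-x/2\|/\|x\|$ and $O'$ is a symmetric orthogonal matrix with $sO'x=y-x/2$. □

**Definition 1.3** A *pattern* $\pi$ is a partition of the occurrences in which each block carries a single symbol. Substitute $u_i=u_P$ and $p_i=p_P$ in (1.4) for $i\in P\in\pi$, and delete redundant linear equations. This gives the *reduced system*

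$$
B_\pi u=C_\pi p,\qquad p_P=F_P(u_P)\quad(P\in\pi),\tag{1.7}
$$

where the $n_\pi$ rows of $(B_\pi\ \ C_\pi)$ are independent. For a slot $a=(P,k)$, write $P(a)=P$ and let $\Omega_a$ be its set of forms.

An *$\varepsilon$-certificate* for $\pi$ is a family of numbers $\tau_{a,\omega}>0$ such that

$$
\sum_a\sum_{\omega\in\Omega_a}\tau_{a,\omega}\big(\omega(y_a,\eta_{P(a)})+\varepsilon\eta_{P(a)}^2\big)>0\tag{1.8}
$$

whenever $y=B_\pi^{\top}\lambda$, $\eta=C_\pi^{\top}\lambda$ and $0\ne\lambda\in\mathbb R^{n_\pi}$.

Condition (1.8) is a linear matrix inequality in $\tau$. Every solution of (1.7) gives a solution of (1.4). For scalars or matrices $S=(S_a)$ indexed by slots, we write

$$
([S]u)_P=\sum_{P(a)=P}S_au_a,
$$

and we use the same notation for the unreduced system.

Our main result, Theorem 3.4, states that **(1.4) is solvable for all strictly admissible data if and only if some pattern has an $\varepsilon$-certificate for every $\varepsilon>0$.** A certificate yields a contraction. Consequently, every true existence theorem of this kind can be proved by identifying some occurrences and applying Banach's principle, and it comes with a linearly convergent parallel algorithm. Section 4 shows that, for regular systems, the criterion is unchanged if the proximal symbols are restricted to mappings $J_\varphi$.

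Multiplier tests like (1.8) are standard in robust control. Their necessity for stability under unrelated perturbation blocks goes back to Megretski and Treil [9] and Shamma [10], and dual tests occur in gain scheduling [11]. See [12] for incremental stability and [13] for Lyapunov inequalities for a given algorithm. Section 2 follows these ideas, and the matrices in Lemma 1.2(c) are familiar from [14]. Those results concern stability or convergence, whereas a system with shared operators may always be solvable and yet have many solutions.

Naming the occurrences of a function symbol is Ackermann's device [15]. Equitable partitions govern synchrony in coupled cell networks, and independent perturbations at distinct points are used there to study hyperbolic equilibria [16, 17]. Our counterexamples descend from Kakutani's fixed-point-free mapping [18] and from cut-off constructions in metric fixed point theory [19]. The new step is to construct one mapping per symbol that excludes all solutions, whatever coincidences occur among the arguments.

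## 2 Existence and convergence

Let $\varepsilon\ge0$, let $\pi$ have an $\varepsilon$-certificate, and let $\varepsilon$-admissible data on $H\ne\{0\}$ be given. If $n_\pi=0$, every $u$ solves (1.7), so assume $n_\pi>0$. Completing the square gives

$$
\sum_{\omega\in\Omega_a}\tau_{a,\omega}\big(\omega(y,x)+\varepsilon\|x\|^2\big)=\alpha_a\big(\|y-c_ax\|^2-\ell_a^2\|x\|^2\big).\tag{2.1}
$$

Here $\alpha_a>0$, and $\ell_a\ge0$ is real because $\varepsilon$-admissible pairs with $x\ne0$ exist. Put

$$
E=B_\pi-C_\pi[c],\qquad\Gamma=E\operatorname{diag}(\alpha)E^{\top}.
$$

By (1.8), $\Gamma$ is positive definite and there is $q\in(0,1)$ with

$$
\sum_a\alpha_a\ell_a^2\big\|(C_\pi^{\top}\lambda)_{P(a)}\big\|^2\le q^2\|\lambda\|_\Gamma^2,\qquad\|\lambda\|_\Gamma^2:=\langle\Gamma\lambda,\lambda\rangle.\tag{2.2}
$$

Expansion in an orthonormal basis extends (2.2) from $\mathbb R^{n_\pi}$ to $H^{n_\pi}$.

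**Algorithm 2.1** Starting from any $\lambda^0\in H^{n_\pi}$, set

$$
u^n=\operatorname{diag}(\alpha)E^{\top}\lambda^n,\qquad p_P^n=F_P(u_P^n),\qquad\lambda^{n+1}=\lambda^n-\Gamma^{-1}(B_\pi u^n-C_\pi p^n).
$$

All operator evaluations in one step can be made simultaneously, even if the original terms are nested.

**Theorem 2.2** *Under these assumptions, $(u^n,p^n)$ converges to a solution of (1.7) with error $O(q^n)$, where $q<1$ does not depend on the data. If $B_\pi$ is square, this is the only solution of (1.7). Both statements also hold if the blocks carry unrelated $\varepsilon$-admissible mappings.*

*Proof* Put $N(u)=(F_P(u_P))_P-[c]u$ and $u(\lambda)=\operatorname{diag}(\alpha)E^{\top}\lambda$. The algorithm iterates the mapping $\Psi(\lambda)=\Gamma^{-1}C_\pi N(u(\lambda))$. Varying one argument at a time and using (2.1), we get

$$
\|N_P(u)-N_P(u')\|\le\sum_{P(a)=P}\ell_a\|u_a-u_a'\|.
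$$

Let $u=u(\lambda)$, $u'=u(\lambda')$, $\nu=\Psi(\lambda)-\Psi(\lambda')$ and $\eta=C_\pi^{\top}\nu$. Since $\sum_a\|u_a-u_a'\|^2/\alpha_a=\|\lambda-\lambda'\|_\Gamma^2$, the Cauchy–Schwarz inequality and (2.2) give

$$
\|\nu\|_\Gamma^2=\langle\eta,N(u)-N(u')\rangle\le\sum_a\ell_a\|\eta_{P(a)}\|\,\|u_a-u_a'\|\le q\|\nu\|_\Gamma\|\lambda-\lambda'\|_\Gamma.
$$

Thus $\Psi$ is a $q$-contraction. At its fixed point we have $Eu=\Gamma\lambda=C_\pi N(u)$, which is (1.7).

If $B_\pi$ is square, then $E$ is invertible. Every $u$ then has the form $u(\lambda)$, and uniqueness follows. □

**Definition 2.3** An *obstruction* for $\pi$ is a family $S=(S_a)$ of strictly admissible $d\times d$ matrices such that $B_\pi-C_\pi[S]$, acting on tuples of vectors of $\mathbb R^d$, is not surjective.

Equivalently, there is a nonzero $\lambda\in(\mathbb R^d)^{n_\pi}$ for which $y=B_\pi^{\top}\lambda$ and $\eta=C_\pi^{\top}\lambda$ satisfy

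$$
y_a=S_a^{\top}\eta_{P(a)}\quad\text{for all }a.\tag{2.3}
$$

Here $\eta\ne0$, because the rows of $(B_\pi\ \ C_\pi)$ are independent.

**Lemma 2.4** *If $\pi$ has no $\varepsilon$-certificate for some $\varepsilon>0$, then it has an obstruction whose matrices at the proximal slots are symmetric.*

*Proof* Let $\Phi_{a,\omega}$ be the symmetric matrix of the quadratic form in $\lambda$ that multiplies $\tau_{a,\omega}$ in (1.8). Positive definiteness is an open condition, so no nonnegative combination of these matrices is positive definite. By separation, there is a nonzero $X\succeq0$ with $\operatorname{tr}(X\Phi_{a,\omega})\le0$ for all $a$ and $\omega$.

Write $X$ as the Gram matrix of a tuple $\lambda$ of vectors in $\mathbb R^d$, with $d$ even. Then every pair $((B_\pi^{\top}\lambda)_a,(C_\pi^{\top}\lambda)_{P(a)})$ is $\varepsilon$-admissible, and Lemma 1.2(c) gives (2.3). □

## 3 Nonexistence and the solvability criterion

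An obstruction may assign different linear mappings to blocks with the same symbol, and it concerns only one pattern. We first replace its linear mappings by bounded perturbations of scalar mappings. These can be rescaled and then combined.

Fix strictly admissible scalars $\kappa$, one for each argument of each symbol. For a mapping $N$ attached to a symbol, $\kappa+N$ denotes the mapping $u\mapsto\sum_k\kappa_ku_k+N(u)$. A mapping is called *bounded* if its range is bounded.

**Definition 3.1** A *model* for $\pi$ consists of:

- a separable Hilbert space $V\ne\{0\}$;
- a bounded closed convex set $D=-D\subset V$ with dense linear span;
- bounded mappings $N_P:V^{r_P}\to V$ such that each $\kappa+N_P$ is strictly admissible.

It is required that no tuples $u,p$ of vectors of $V$ satisfy

$$
B_\pi u=C_\pi p,\qquad p_P-(\kappa+N_P)(u_P)\in D\quad(P\in\pi).\tag{3.1}
$$

The model is *variational* if $N_P$ is the gradient of a bounded function $h_P$ whenever $P$ carries a proximal symbol.

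For $0<\sigma\le1$, let $\zeta(t)=1$ on $[0,1]$ and $\zeta(t)=\max\{0,1-\sigma\log t\}$ for $t\ge1$. Then $\zeta$ vanishes on $[e^{1/\sigma},\infty)$, and

$$
|\zeta(t)-\zeta(t')|\le\frac{\sigma(t-t')}{\max\{1,t'\}}\qquad(0\le t'\le t).\tag{3.2}
$$

**Lemma 3.2** *A pattern with an obstruction has a model.*

*Proof* Let $S$, $y$ and $\eta$ satisfy (2.3), and put $M_a=S_a-\kappa_aI$. On $V=\ell^2(\mathbb N;\mathbb R^d)$ define, for $j\ge1$,

$$
t_j(v)=\Big(\sum_{l\ge j}\|v_l\|^2\Big)^{1/2},\qquad N_a(v)_j=\zeta(t_j(v))\,M_av_j.
$$

Then $\|N_a(v)\|\le e^{1/\sigma}\|M_a\|$. Moreover, for every $v$ we have $N_a(v)_j=M_av_j$ for all large $j$.

If $t_j(v')\le t_j(v)$, write

$$
N_a(v)_j-N_a(v')_j=\zeta(t_j(v))M_a(v_j-v_j')+\big(\zeta(t_j(v))-\zeta(t_j(v'))\big)M_av_j'.\tag{3.3}
$$

Otherwise use the corresponding decomposition with the roles of $v$ and $v'$ exchanged. After $\kappa_a(v-v')$ is added, the first terms form an $\varepsilon$-admissible increment by Lemma 1.2(a), with $\varepsilon>0$ independent of $\sigma$, $v$ and $v'$.

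For the second terms, note that $|t_j(v)-t_j(v')|\le\|v-v'\|$. Since $\|v_j\|^2=t_j(v)^2-t_{j+1}(v)^2$, we also have

$$
\sum_{j:\,t_j(v)\le e^{1/\sigma}}\frac{\|v_j\|^2}{\max\{1,t_j(v)^2\}}\le\int_0^{e^{2/\sigma}}\frac{ds}{\max\{1,s\}}=1+\frac2\sigma,
$$

and likewise for $v'$. By (3.2), the squared norms of the second terms sum to at most $6\sigma\|M_a\|^2\|v-v'\|^2$. Lemma 1.2(b) shows that $\kappa_a+N_a$ is strictly admissible when $\sigma$ is small.

Now put

$$
N_P(u_P)=\sum_{P(a)=P}N_a(u_a)+(\eta_P/j)_{j\ge1},\qquad D=\{v:\|v_j\|\le2^{-j}\text{ for all }j\}.
$$

Suppose that (3.1) holds. For large $j$,

$$
p_{P,j}=\sum_{P(a)=P}S_au_{a,j}+\eta_P/j+O(2^{-j}).
$$

The linear equations give $\sum_a\langle y_a,u_{a,j}\rangle=\sum_P\langle\eta_P,p_{P,j}\rangle$. By (2.3), it follows that $\sum_P\|\eta_P\|^2/j=O(2^{-j})$. This contradicts $\eta\ne0$. □

**Lemma 3.3** *If every pattern has a model, then there are strictly admissible data on $\ell^2$, each of the form $\kappa+N$ with $N$ bounded, for which (1.4) has no solution. If the models are variational, every proximal symbol can be represented by a mapping $J_\varphi$.*

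*Proof* Choose a sequence $\pi_1,\pi_2,\dots$ in which every pattern appears infinitely often. Let $(V_n,D_n,N_{n,P})$ be a copy of the model for $\pi_n$. Put $H=\bigoplus_nV_n\cong\ell^2$, and write $v^n$ for the component of $v$ in $V_n$. Choose a countable set $\mathcal E\subset\bigcup_nD_n$ with dense span in $H$.

*Step 1: separating points.* A *test* for $\pi$ is a family of functions $\chi_P:H^{r_P}\to[0,1]$, $P\in\pi$, with two properties. Each $\chi_P$ is a smooth compactly supported function of finitely many of the numbers $\langle u_k,e\rangle$, $e\in\mathcal E$. Different blocks with the same symbol have functions with disjoint supports.

Any finite set of points is separated by finitely many of these functionals. Using bump functions on balls with rational centres and radii, we obtain a countable family of tests with the following property:

(T) If the points $u_P$, $P\in\pi$, are distinct for different blocks with the same symbol, then some test in the family has $\chi_P(u_P)=1$ for all $P$.

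Assign these tests, for all patterns, to distinct indices $n$. Do this so that a test assigned to $n$ is a test for $\pi_n$ and involves only vectors $e\in D_1\cup\dots\cup D_{n-1}$. Denote it by $(\chi_{n,P})$. For unused indices put $\chi_{n,P}=0$.

*Step 2: the data.* Let $\delta_n\in(0,1]$ be numbers to be chosen. For each symbol define

$$
F(u)=\sum_k\kappa_ku_k+\sum_n\sum_P\chi_{n,P}(u)\,\delta_nN_{n,P}(u^n/\delta_n)+\sum_nR_n(u),\tag{3.4}
$$

where $P$ runs through the blocks of $\pi_n$ that carry this symbol. We take $R_n=0$, except for a proximal symbol in the variational case, where

$$
R_n(u)=\sum_P\delta_n^2\,h_{n,P}(u^n/\delta_n)\nabla\chi_{n,P}(u).
$$

There are finitely many models, so the scalars $\kappa$ and all the mappings $\kappa+N_{n,P}$ are $\varepsilon$-admissible for one $\varepsilon>0$. Rescaling by $\delta_n$ preserves this property.

Let $u$ and $u'$ differ in one argument, and split $F(u)-F(u')$ into a main part and a remainder. The main part is obtained by freezing every $\chi_{n,P}$ at its value at $u$ and omitting the $R_n$. Since $\sum_P\chi_{n,P}\le1$, its component in each $V_n$ is a convex combination of $\varepsilon$-admissible increments. The main part is therefore $\varepsilon$-admissible.

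The remainder has norm at most $\sum_nK_n\delta_n\|u-u'\|$. Here $K_n$ depends only on the bounds of the model and of the first two derivatives of the test. After enlarging $K_n$, the $n$th terms of the two series in (3.4) are also bounded by $K_n\delta_n$.

Finally, $R_n(u)$ is a combination of a fixed finite set of vectors of $D_1\cup\dots\cup D_{n-1}$, with coefficients that are $O(\delta_n^2)$ uniformly in $u$. We can therefore choose $\delta_1,\delta_2,\dots$ successively so that $\sum_nK_n\delta_n$ is as small as Lemma 1.2(b) requires and

$$
R_n(u)^l\in2^{-n}\delta_lD_l\qquad\text{for all }u\text{ and all }l<n.\tag{3.5}
$$

The other components of $R_n(u)$ vanish. With this choice, each $F$ is strictly admissible and $F-\kappa$ is bounded.

For a proximal symbol in the variational case, $F$ is the gradient of

$$
\frac\kappa2\|u\|^2+\sum_n\sum_P\chi_{n,P}(u)\,\delta_n^2h_{n,P}(u^n/\delta_n).
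$$

Indeed, we may assume $\sum_n\delta_n<\infty$, and then this series and its differentiated series converge uniformly. Since $F$ is firmly nonexpansive, this function is convex. Moreau's theorem gives $F=J_\varphi$.

*Step 3: there is no solution.* Suppose that $(u,p)$ solves (1.4). Let $\pi$ be the pattern that joins $i$ and $j$ exactly when they carry the same symbol and $u_i=u_j$. Then $(u_P,p_P)$ solves (1.7).

By (T), there is $n$ with $\pi_n=\pi$ and $\chi_{n,P}(u_P)=1$ for all $P$. From (3.4) and (3.5),

$$
p_P^n/\delta_n-(\kappa+N_{n,P})(u_P^n/\delta_n)\in D_n.
$$

The components in $V_n$ also satisfy the linear equations. Hence $(u^n/\delta_n,p^n/\delta_n)$ solves (3.1), a contradiction. □

**Theorem 3.4** *For a system (1.4) with hypotheses as in Definition 1.1, the following are equivalent.*

(i) *The system has a solution for all strictly admissible data in all real Hilbert spaces.*

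(ii) *It has a solution for all strictly admissible data on $\ell^2$ that are bounded perturbations of the fixed scalar mappings $\kappa$.*

(iii) *Some pattern has an $\varepsilon$-certificate for every $\varepsilon>0$.*

*If they hold, then for each $\varepsilon>0$ a single instance of Algorithm 2.1 converges to a solution for all $\varepsilon$-admissible data, at a linear rate independent of the data.*

*Proof* Theorem 2.2 gives (iii) ⇒ (i) and the last assertion, and (i) ⇒ (ii) is immediate. If (iii) fails, every pattern has an obstruction by Lemma 2.4, and hence a model by Lemma 3.2. Lemma 3.3 then shows that (ii) fails. □

**Corollary 3.5** *For systems and hypotheses with rational coefficients, property* (i) *is decidable. It is NP-hard already for one equation in one contraction.*

*Proof* Condition (iii) is a first-order sentence about real numbers, so it is decidable by Tarski's theorem [20].

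For hardness, take positive integers $w_1,\dots,w_n$ with sum $w$, and consider

$$
2\sum_{k=1}^nw_kF(x_k)=w\big(F(0)+F(F(0))\big),
$$

with the single form $\|y\|^2-\|x\|^2$. If the weights split into two groups of equal sum, a solution is obtained with each $x_k\in\{0,F(0)\}$.

Conversely, suppose that (i) holds. The linear equations are

$$
u_{n+1}=0,\qquad u_{n+2}=p_{n+1},\qquad2\sum_kw_kp_k=w(p_{n+1}+p_{n+2}).
$$

Take a pattern with an $\varepsilon$-certificate for some $\varepsilon<1$. Its reduced equations imply no nontrivial relation among the $p_P$ alone, because $y=0$ and $\eta\ne0$ make the sum in (1.8) negative. Hence $n+1$ and $n+2$ lie in different blocks, and the third equation reduces to $0=0$. These two blocks therefore split the weights equally. Deciding whether such a split exists is NP-hard [21]. □

## 4 Regular systems and mixed variational inequalities

Call (1.4) *regular* if $B$ is square and $B-C[\kappa]$ is invertible for some scalars $\kappa$, one for each argument of each symbol. The determinant is a polynomial in $\kappa$, so invertibility then holds on a dense set.

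Systems (1.3), (1.5) and (1.6) are regular, since they can be written with $B=I$. System (1.2) has ten slots and ten linear equations. Taking $\kappa=1$ for the $g_i$ and $\kappa=0$ elsewhere shows that it is regular too.

With $W=(B-C[\kappa])^{-1}C$ and $w=p-[\kappa]u$, the linear equations of a regular system read $u=Ww$. A pattern is *equitable* if, for all blocks $P,P'$ and all $k$, the sum $\sum_{j\in P'}W_{(i,k),j}$ is the same for every $i\in P$.

**Lemma 4.1** *For a regular system, $B_\pi$ has at least as many rows as columns, with equality exactly when $\pi$ is equitable. In particular, equitability does not depend on $\kappa$. There is an equitable pattern $\pi^*$ that is refined by every equitable pattern.*

*Proof* The reduced linear equations are

$$
u_{P,k}=\sum_{P'}\Big(\sum_{j\in P'}W_{(i,k),j}\Big)w_{P'}\qquad(i\in P).
$$

One equation for each slot $(P,k)$ gives an independent family. The others are redundant exactly when $\pi$ is equitable.

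To find $\pi^*$, start with the partition by symbols and split blocks according to these sums until nothing changes. By induction, every equitable pattern refines each partition obtained. □

The mappings in Lemma 3.2 are in general not gradients. For regular systems we can use a different construction, based on a resonance in continuous spectrum.

**Lemma 4.2** *Let $\kappa$ be strictly admissible, with $B-C[\kappa]$ square and invertible. Suppose that $\pi$ is not equitable, or that it has an obstruction $S$ with $S_a-\kappa_aI$ symmetric positive semidefinite at every proximal slot. Then $\pi$ has a variational model.*

*Proof* *Step 1: bounded potentials.* It suffices to find a model with $N_P=\nabla h_P$ at the proximal blocks, where $h_P$ may be unbounded. Indeed, $u=Ww$ confines every solution of (3.1) to a ball determined by the bounds of $D$ and of the $N_P$.

Replace $h_P$ by $\psi\circ h_P$, where $\psi$ is smooth and bounded, $0\le\psi'\le1$, $|\psi''|$ is small, and $\psi'=1$ at the values taken by $h_P$ on this ball. The new gradient $\psi'(h_P)N_P$ has no larger bound and equals $N_P$ on the ball. Its increments equal $\psi'(h_P(u))(N_P(u)-N_P(u'))$ up to an error of at most $\sup|\psi''|\,\sup\|N_P\|^2\|u-u'\|$. Lemma 1.2 shows that strict admissibility is preserved.

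If $\pi$ is not equitable, then $S=\kappa$ is an obstruction by Lemma 4.1. For this obstruction Lemma 3.2 produces constant mappings $N_P$, which are gradients. We may therefore assume that $\pi$ is equitable.

*Step 2: a critical slot.* The reduced equations have the form $u=W_\pi w$. Number the slots $1,\dots,n$, let $W_a$ be column $P(a)$ of $W_\pi$, and put $M_a=S_a-\kappa_aI$. On $(\mathbb R^d)^n$ define

$$
\Lambda(t)u=u-\sum_at_aW_aM_au_a,\qquad t\in[0,1]^n.
$$

Then $\Lambda(0)=I$, and the obstruction says that $\Lambda(1,\dots,1)$ is singular.

Let $o$ be the least index such that $\Lambda(t)$ is singular for some $t$ supported in $\{1,\dots,o\}$. For such a $t$, replace each $M_a$ by $t_aM_a$. Now $\Lambda(1,\dots,1)$ is singular, while $\Lambda(t)$ is invertible whenever $t_o=0$. These inverses are uniformly bounded, by compactness.

Let $\Lambda_0$ be $\Lambda(t)$ with $t_o=0$ and all other $t_a=1$. Define a $d\times d$ matrix $G$ by $Gx=(\Lambda_0^{-1}W_ox)_o$. If $u\ne0$ is in the kernel of $\Lambda(1,\dots,1)$, then $x=M_ou_o$ is nonzero and $M_oGx=x$.

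Divide $M_o$ by the largest real eigenvalue of $M_oG$, which is at least $1$. The largest real eigenvalue is then $1$. Cramer's rule gives a constant $K$ with

$$
\|(I-sM_oG)^{-1}\|\le K(1-s)^{-d}\qquad(0\le s<1).\tag{4.1}
$$

All the matrices $\kappa_aI+M_a$ are still strictly admissible. Choose $\theta>1$ such that $\kappa_oI+\theta M_o$ is strictly admissible, and a unit vector $\xi$ with $(M_oG)^{\top}\xi=\xi$.

*Step 3: the model.* Let $V=L^2([0,1];\mathbb R^d)$. Let $\mathbf M_o$ be multiplication by $\theta sM_o$, and for $a\ne o$ let $\mathbf M_a$ be multiplication by $M_a$. Put $|v|_a=\langle\mathbf M_av,v\rangle^{1/2}$ at proximal slots and $|v|_a=\|v\|$ at the others. With $b(s)=(1-s)^d\xi$, define

$$
N_o(v)=\zeta(|v|_o/R_1)\mathbf M_ov+b,\qquad N_a(v)=\zeta(|v|_a/R_2)\mathbf M_av\quad(a\ne o),
$$

$$
N_P(u_P)=\sum_{P(a)=P}N_a(u_a),\qquad D=\{v:\|v(s)\|\le\delta(1-s)^d\text{ a.e.}\}.
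$$

The set $D$ has dense span. The mappings are bounded, and they are gradients at the proximal slots. If an increment is split as in (3.3), then (3.2) bounds the second term by $\sigma\|\mathbf M_a\|\,\|v-v'\|$. Fix $\sigma$ so small that every $\kappa_a+N_a$ is strictly admissible. We choose $\delta$, $R_1$ and $R_2$ below, in this order.

*Step 4: verification.* Suppose that (3.1) holds, and put $x=N_o(u_o)$. Then

$$
\Lambda(t)u=W_ox+f,
$$

where $t_o=0$, $t_a=\zeta(|u_a|_a/R_2)$ for $a\ne o$, and $\|f(s)\|\le K'\delta(1-s)^d$ with $K'$ depending only on $W_\pi$.

Since $N_o$ is bounded, this bounds $u$ independently of $R_2$. Once $R_1$ has been fixed, we can thus take $R_2$ so large that $t_a=1$ for all $a\ne o$. Then $u_o=Gx+(\Lambda_0^{-1}f)_o$. With $\tau=\theta\zeta(|u_o|_o/R_1)$, we obtain

$$
(I-\tau sM_oG)x(s)=b(s)+e(s),\qquad\|e(s)\|\le\tfrac12(1-s)^d,\tag{4.2}
$$

provided that $\delta$ is small. This choice of $\delta$ does not involve $R_1$ or $R_2$.

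If $\tau>1$, taking the inner product of (4.2) with $\xi$ gives

$$
|\langle\xi,x(s)\rangle|\ge\frac{(1-s)^d}{2|1-\tau s|}.
$$

The right side is not square integrable near $s=1/\tau$, which is impossible.

Hence $\tau\le1$. Now (4.1) and (4.2) give $\|x(s)\|\le2K$ almost everywhere. So $|u_o|_o$ is bounded by a constant independent of $R_1$ and $R_2$. Taking $R_1$ larger than this constant forces $\tau=\theta>1$, a contradiction. □

**Theorem 4.3** *For a regular system with hypotheses as in Definition 1.1, the following are equivalent.*

(i) *The system has a solution for all strictly admissible data in which every proximal symbol is a mapping $J_\varphi$.*

(ii) *The pattern $\pi^*$ has an $\varepsilon$-certificate for every $\varepsilon>0$.*

(iii) *The reduced system for $\pi^*$ has at most one solution whenever its blocks carry strictly admissible, possibly unrelated, mappings.*

*If they fail, the data violating* (i) *can be taken on $\ell^2$ as bounded perturbations of scalars $\kappa$, with $\kappa$ arbitrarily small at the proximal symbols.*

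*Proof* By Theorem 2.2 and Lemma 4.1, (ii) implies (i) and (iii).

Suppose that (ii) fails. Lemma 2.4 gives an obstruction $S$ for $\pi^*$. Its proximal matrices are symmetric and strictly admissible, and hence positive definite. Since $B_{\pi^*}$ is square, the reduced system with the linear mappings $[S]$ has a nonzero solution. Thus (iii) fails.

This solution lifts to every equitable pattern, since each of them refines $\pi^*$. Their reduced systems are square, so the same matrices give obstructions for all of them.

Choose strictly admissible scalars $\kappa$ with $B-C[\kappa]$ invertible. At the proximal symbols, take them as small as desired and below all eigenvalues of the proximal matrices $S_a$. By Lemma 4.2, every pattern has a variational model. Lemma 3.3 shows that (i) fails. □

For (1.3), the coefficient of $e=G(0)$ separates the two occurrences of $F$. Condition (iii) then asks for uniqueness in $x=\rho(F_1(x)-F_2(x+e))$ for all contractions $F_1,F_2$. This holds exactly when $|\rho|\le1/2$, as announced in Section 1.

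**Corollary 4.4**

(a) *Consider (1.1), or (1.5) with $\rho_1\ne\rho_2$. The system is solvable for all strictly admissible data if and only if the pattern of singletons has an $\varepsilon$-certificate for every $\varepsilon>0$. For such data the solution is then unique.*

(b) *Let $\rho_1=\rho_2>0$, $0<t<\mu$ and $\gamma>0$. Let $T$ range over the mappings that, for some $t'>t$, $\mu'<\mu$ and $\gamma'<\gamma$, are $t'$-strongly monotone and $\mu'$-Lipschitz in the first argument and $\gamma'$-Lipschitz in the second. Then (1.5) is solvable for all $H$, all such $T$ and all $\varphi$ if and only if $\gamma\le t$.*

*Proof* In (1.5), the arguments of the two occurrences of $J_\varphi$ have block sums $(1,-\rho_1)$ and $(1,-\rho_2)$. If $\rho_1\ne\rho_2$, refinement separates these occurrences, and it then separates the two occurrences of $T$.

For (1.2), consider data of the form $\kappa+\text{constant}$, with $B-C[\kappa]$ invertible. Their unique solution $u=Ww$ is constant on the blocks of $\pi^*$. However, by choosing the constant terms of $g_1,g_2,T_1,T_2$ we can prescribe $x$, $y$ and both arguments of $J_\varphi$ arbitrarily. So $\pi^*$ again consists of singletons, and (a) follows from Theorem 4.3.

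In (b), put $\rho=\rho_1$. The reduced system for $\pi^*$ is $x=J_\varphi(x-\rho T(x,x))$. If $\gamma\le t$, then $x\mapsto T(x,x)$ is Lipschitz and strongly monotone, so this equation has a solution for every $\varphi$ [7].

If $\gamma>t$, choose $t<t'<\gamma'<\gamma$ with $t'<\mu$. Take $T(x,y)=t'x-\gamma'y$ and the resolvent $(1+\rho(\gamma'-t'))^{-1}I$. Every $x$ then solves the reduced system, so condition (iii) of Theorem 4.3 fails. □

For (1.6) with bounded domains, no margin is needed. Fix a partition $\pi_0$ of $\{1,\dots,m\}$ and require $\varphi_i=\varphi_j$ within its blocks. Let $\pi^*$ be the coarsest refinement of $\pi_0$ for which

$$
q_{PP'}=\sum_{j\in P'}a_{ij}
$$

does not depend on $i\in P$. Put $A=(a_{ij})$ and $Q=(q_{PP'})$, and order the blocks so that $Q$ is block triangular with irreducible diagonal blocks.

**Theorem 4.5** *The following are equivalent.*

(i) *System (1.6) has a solution in every real Hilbert space, for all proper convex lower semicontinuous functions $\varphi_i$ that have bounded domains and coincide within the blocks of $\pi_0$.*

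(ii) *Every irreducible diagonal block $Q'$ of $Q$ admits a positive diagonal matrix $\Delta$ with $\Delta Q'+Q'^{\top}\Delta\succeq0$.*

*Proof* Assume (ii). We seek a solution that is constant on the blocks of $\pi^*$, and we solve the irreducible subsystems in triangular order. Weighting the inequalities by $\Delta$, as in [22], turns each subsystem into an inclusion

$$
f\in\Delta Q'x+\partial\Phi(x),\qquad\Phi(x)=\sum_P\Delta_{PP}\varphi_P(x_P).
$$

The operator on the right is maximal monotone and has bounded domain. It is therefore surjective [7].

Now suppose that (ii) fails for $Q'$. Then no nonzero nonnegative diagonal matrix $\Delta$ satisfies the inequality either. Indeed, if $\Delta_{P'P'}=0$, then row $P'$ of the positive semidefinite matrix $\Delta Q'+Q'^{\top}\Delta$ vanishes. This gives $q_{PP'}=0$ for every $P$ in the support of $\Delta$, contrary to irreducibility.

Strict separation, as in [23], now gives $X\succeq0$ with $(Q'X)_{PP}<0$ for all indices $P$ of $Q'$. Write $X$ as a Gram matrix and extend the tuple by zero. We obtain a nonzero tuple $z$ of vectors in $\mathbb R^d$, with $d$ even, such that $\langle z_P,(Qz)_P\rangle<0$ whenever $z_P\ne0$.

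If $z_P=0$ and $(Qz)_P\ne0$, replace $z_P$ by a small positive multiple of $-(Qz)_P$. This enlarges the support and keeps the strict inequalities on it. After finitely many steps, each $P$ satisfies either $\langle z_P,(Qz)_P\rangle<0$ or $z_P=(Qz)_P=0$. Thus every pair $(z_P,z_P-(Qz)_P)$ is strictly admissible for a proximal symbol.

System (1.6) is $u=(I-A)p$, $p_i=J_{\varphi_i}(u_i)$, and its coarsest equitable pattern is $\pi^*$. By Lemma 1.2(c), condition (iii) of Theorem 4.3 fails. So (1.6) has no solution for some functions with

$$
J_{\varphi_i}=\kappa_iI+N_i,\qquad\sup\|N_i\|\le L,\qquad\kappa_i>0,\qquad\kappa_i\|I-A\|_\infty\le\tfrac12.
$$

These resolvents are strongly monotone and hence surjective. Thus the $\varphi_i$ are finite and continuous.

Add to each $\varphi_i$ the indicator function of the closed ball of radius $2L+1$ about $0$. A solution of the new system satisfies

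$$
x_i=J_{\varphi_i}\big(x_i-(Ax)_i-\nu_ix_i\big),
$$

where $\nu_i\ge0$, and $\nu_i=0$ if $\|x_i\|<2L+1$. Therefore

$$
(1+\kappa_i\nu_i)\|x_i\|\le\tfrac12\max_j\|x_j\|+L.
$$

It follows that $\|x_i\|\le2L$ and $\nu_i=0$ for all $i$. Then $x$ solves the original system, which is impossible. □

**Remark 4.6** With one common $\varphi$ of bounded domain, the matrix $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ always gives a solvable system, although it is not monotone. For every $\delta>0$, the matrix $\begin{pmatrix}0&1\\1+\delta&0\end{pmatrix}$ gives an unsolvable system for some such $\varphi$ on $\ell^2$. In finite dimensions every matrix gives a solvable system, by Brouwer's theorem.

**Remark 4.7** Consider data that are only $0$-admissible, such as $J_\varphi$ with nonsmooth $\varphi$. A $0$-certificate is sufficient for solvability of all such instances, and the existence of $\varepsilon$-certificates for all $\varepsilon>0$ is necessary. Apart from Corollary 4.4(b) and Theorem 4.5, we do not decide the borderline between these two conditions. When the resolvents are restricted to mappings $J_\varphi$, necessity is proved only for regular systems. The counterexamples exclude exact solutions, and we do not claim that they exclude arbitrarily small residuals.
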